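# Leave-one-out stacking is nearly minimax for Bayes predictors from bounded log-concave models of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian case for stacking is that leave-one-out cross-validation approximates posterior risk. We bound the risk that the stacking weights actually give up. Suppose each of $J$ models has a log-concave prior on a compact convex set and a bounded, exp-concave log-likelihood whose curvature also controls its prediction. The loss is squared error (bounded responses, $\ell_1$-bounded weights) or the log score (densities bounded above and below, convex weights). For $n$ i.i.d. observations, we prove that stacking the Bayes predictors has expected regret at most $\min\{J/n,n^{-1/2}\}$ times a power of $\log(nJ)$. The comparison is with the best weights for the predictors fitted to all the data. The bound is free of the dimensions and of the data distribution, holds for posterior risk under every exchangeable belief, and is minimax up to the logarithms. The reason is that these Bayes predictors are nearly low-degree polynomials in the observations.

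Plug-in predictors from such models can have regret of order $n^{-2/3}/\log^2n$ when $J=2$. We also obtain regret $Jn^{-1+o(1)}$ under squared error for at most $n$ logistic regressions with strongly log-concave priors and designs of bounded operator norm.

## 1. Introduction

Stacking (Wolpert, 1992; Breiman, 1996) combines $J$ predictors using the weights that do best in cross-validation. Let $Z_i=(X_i,Y_i)$, $i\in[n]=\{1,\ldots,n\}$, be the data. Let $h_j(z;A)$ be the prediction for a case $z$ that model $M_j$ makes from the cases indexed by $A$, and put $f_w=\sum_jw_jh_j$. Given a loss $\ell$ and a set $\mathcal W$ of weights, the stacking weights are
$$
\hat w\in\arg\min_{w\in\mathcal W}CV(w),\qquad CV(w)=\frac1n\sum_{i=1}^n\ell\big(Z_i,f_w(Z_i;[n]\setminus i)\big).\tag{1}
$$
Future cases are predicted by $f_{\hat w}(\cdot\,;[n])$.

Bernardo and Smith (1994) proposed cross-validation as a substitute for posterior risk when none of the listed models is believed, that is, outside the $\mathcal M$-closed setting. Clyde and Iversen (2013) used this to give stacking a Bayesian reading. Le and Clarke (2016) gave conditions under which $CV(w)$ and the posterior risk merge in $L^2$ for each fixed $w$, for both Bayes and plug-in predictors. They also argued for allowing negative weights and sums other than one. Their parameters have fixed dimension, their posterior risk is computed under a mixture of the listed models, and no rate is given. Yao et al. (2018) extended the method to predictive distributions.

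What matters to a user is how much is lost by acting on $\hat w$. If the data are i.i.d. from $P$, this is the regret
$$
\mathrm{Reg}=R(\hat w)-\min_{w\in\mathcal W}R(w),\qquad R(w)=\int\ell\big(z,f_w(z;[n])\big)P(dz).\tag{2}
$$
The minimizer in (2) knows $P$ and sees the predictors fitted to all $n$ cases. For predictors that do not depend on the data, the best possible regret over convex weights is
$$
\min\{J/n,\;n^{-1/2}\}\tag{3}
$$
up to a logarithm (Tsybakov, 2003; Lecué, 2013). The question is whether (1) still attains (3) when each predictor is a nonlinear function of the same data and may have more parameters than there are observations.

Three lines of work come close.

- Oracle inequalities for $V$-fold stacking (van der Laan et al., 2007) compare with predictors fitted to part of the data. Their remainder is governed by the size of a validation fold, which here is one.
- For linear estimators, Hansen and Racine (2012) and Ando and Li (2014) proved asymptotic optimality of (1). Building on Bellec (2018), Peng (2026) obtained the exact minimax rate for affine estimators, using a fixed design and Mallows' $C_p$ with known variance.
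- For nonlinear predictors, stability arguments bound $CV-R$ at the rate $n^{-1/2}$ (Bousquet and Elisseeff, 2002; Zou et al., 2024; Lei, 2025). The rate $J/n$ needs much finer control of differences between similar predictors. Stability of each predictor does not supply this (Bellec and Zhang, 2021; Bayle et al., 2025).

We know of no earlier proof of (3) for leave-one-out stacking of nonlinear Bayes predictors of unrestricted dimension.

This paper makes three contributions.

1. We show that cross-validation estimates risk differences almost as well as fresh data would, for bounded, stable predictors that are close to low-degree polynomials in the observations.
2. We show that Bayes predictors have this property when priors are log-concave and log-likelihoods are bounded and suitably curved. For such models and bounded losses, stacking attains (3) up to logarithms for every $P$. It is therefore Bayes to the same accuracy under every exchangeable belief.
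3. We show that this can fail by a power of $n$ for plug-in predictors from the same class of models. The two kinds of predictor treated by Le and Clarke (2016) thus differ once rates are considered.

Several tools are borrowed. The resampling identity (8) is a product-space form of one in Ivanisvili et al. (2020). The extrapolation in the noise parameter follows Eskenazis and Ivanisvili (2020), who credit the duality idea to Figiel. Hsieh and Cevher (2018) combined exp-concavity with the Brascamp–Lieb inequality. Poincaré inequalities are iterated in Götze and Sambale (2019). The Hoeffding decomposition has been used to study the variance of cross-validation by O'Connell and Speiser (2026), among others.

The paper is organized as follows. Section 2 proves the general approximation theorem. Section 3 applies it to Bayes predictors and gives the lower bound. Section 4 treats plug-in predictors. Section 5 gives examples, including one with unbounded parameters, and Section 6 discusses what remains open. Two routine proofs are in the Appendix.

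## 2. Approximating differences in risk

Throughout, $n\ge3$, $J\ge2$, the $Z_i$ are i.i.d. from $P$, and $S=(Z_1,\ldots,Z_n)$. Each $h_j(z;A)$ is a measurable function of $z$ and $(Z_i)_{i\in A}$, symmetric in the latter. We write $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\|f_v\|_P^2=\int f_v(z;[n])^2P(dz)$.

Fix $K\ge2$. A stacking problem is in *standard form* if $|h_j|\le1-1/K$, the set $\mathcal W$ is compact, convex and contained in $\{|w|_1\le1\}$, and
$$
\ell(z,t)=\sum_{r\ge1}c_r(z)t^r,\qquad |c_r(z)|\le K,\qquad \partial_t^2\ell(z,t)\ge1/K\quad\text{for }|t|\le1-1/K.
$$
Put $r_0=2$ if $\ell$ is quadratic in $t$, and $r_0=\lceil K\log n\rceil$ otherwise. The two usual problems take this form after dropping terms that do not involve $w$.

- *Squared error.* Suppose responses and predictions are bounded by $b$ and $|w|_1\le b'$. Divide the predictions by $2b$ and the weights by $b'$, and take $\ell(z,t)=(y-2bb't)^2-y^2$. Negative weights and any value of $\sum_jw_j$ are allowed within this bound.
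- *Log score.* Suppose the predictive densities $p_j$ lie in $[b_0,b_1]\subset(0,\infty)$ and $\mathcal W$ is the simplex. Take $h_j=1-p_j/b_1$ and $\ell(z,t)=-\log(1-t)$.

If $F(A)$ is computed from the cases in $A$, define $D_lF(A)=F(A)-F(A\setminus l)$ and $D_B=\prod_{l\in B}D_l$. The *influence matrix* of a predictor $h$ on $A$ has zero diagonal and entries
$$
d_{il}=D_lh(Z_i;A\setminus i),\qquad i\ne l\in A.
$$

Let $E_i$ denote integration over $Z_i$. The Hoeffding decomposition (Efron and Stein, 1981) writes $F=F([m])$ as an orthogonal sum $\sum_pF_p$, where the part of degree $p$ is
$$
F_p=\sum_{|B|=p}\ \prod_{i\in B}(I-E_i)\prod_{i\notin B}E_i\,F.
$$
The orthogonal projection $\prod_{i\in B}(I-E_i)$ annihilates every term of $D_BF$ except $F([m])$. Hence
$$
\sum_p\binom pk\|F_p\|_2^2=\sum_{|B|=k}\Big\|\prod_{i\in B}(I-E_i)F\Big\|_2^2\le E\sum_{|B|=k}(D_BF)^2.\tag{4}
$$

**Theorem 2.1.** *Consider a problem in standard form, a constant $K_0$ and an integer $M\ge1$. Assume*

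*(i) for $m=n$ and $m=n+1$, with probability at least $1-n^{-4}$, the influence matrices of $h_1,\ldots,h_J$ on $[m]$ all have operator norm at most $K_0$,*

*(ii) for each $j$, $E\sum_{B\subset[n-1],\,|B|=2}\{D_Bh_j(Z_n;[n-1])\}^2\le K_0$, and*

*(iii) if $1\le r\le r_0$ and $g$ is a product of $r$ of the variables $h_j(Z_n;[n-1])$, repetitions allowed, then the part of $g$ of degree at least $M$ in $Z_1,\ldots,Z_{n-1}$ has $L^2$ norm at most $n^{-1}(2J)^{-r}$.*

*Then there is a $C$ depending only on $K$ and $K_0$ such that, for $0<\epsilon\le1$,*
$$
E\sup_{|w|_1,|w'|_1\le1}\Big(\big|(CV-R)(w)-(CV-R)(w')\big|-\epsilon\|f_{w-w'}\|_P^2\Big)_+\le\frac{CJM^2\log^3n}{\epsilon n}\tag{5}
$$
*and*
$$
E\sup_{|w|_1\le1}|CV(w)-R(w)|\le CM\sqrt{\log(2J)/n}.\tag{6}
$$
*Consequently,*
$$
E\,\mathrm{Reg}\le C\min\Big\{\frac{JM^2\log^3n}{n},\;M\sqrt{\frac{\log(2J)}n}\Big\}.\tag{7}
$$

The idea is that randomly resampling a fraction of the data turns leave-one-out error into something like hold-out error on that fraction. For predictors of degree $M$, the original error can be recovered by extrapolating from fractions no smaller than $1/(4M^2)$.

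*Proof.* Below, $w,w'$ range over the unit $\ell_1$ ball and $v$ over the ball of radius two. For a family $V$ of random variables indexed by these vectors, write $\mathcal E[V]=E\sup V_+$. This functional is subadditive and positively homogeneous. Put
$$
a_i(v)=f_v(Z_i;[n]\setminus i),\qquad Q_v=\sum_ia_i(v)^2,\qquad \bar Q_v=EQ_v,\qquad\gamma=JM^2\log^3n.
$$

Let $\kappa_m$ be the largest of the $J$ operator norms in Assumption (i). Since $\kappa_m\le2n$ always, $E\kappa_m^2\le C$. Every row and column of these matrices has length at most $\kappa_m$. The squared row sums of each matrix add to at most $m\kappa_m^2$, so by exchangeability each row sum has second moment at most $C$.

*Step 1: Resampling.* For $0\le\rho<1$, let $\eta_1,\ldots,\eta_n$ be independent Bernoulli$(\rho)$ variables. Form $S^\rho$ from $S$ by replacing $Z_i$ with an independent copy whenever $\eta_i=0$. Then $S^\rho$ has the law of $S$ and is independent of $\eta$. Define $T_\rho F=E[F(S^\rho)\mid S]$. We have
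$$
T_\rho=\prod_i\{\rho I+(1-\rho)E_i\},\qquad T_\rho F_p=\rho^pF_p,\qquad \mathcal E[T_\rho V]\le\mathcal E[V].
$$
Conditioning on $\eta_i$ gives
$$
(I-E_i)T_\rho F=(1-\rho)^{-1}E[(\eta_i-\rho)F(S^\rho)\mid S].\tag{8}
$$
Given $S$, the $\eta_i-\rho$ are orthogonal with variance $\rho(1-\rho)$. Bessel's inequality therefore gives
$$
\sum_i\{(I-E_i)T_\rho F\}^2\le(1-\rho)^{-1}T_\rho(F^2).\tag{9}
$$

Next, let $x_1,\ldots,x_n$ be functions of $S$ and of an index $v$ or $(w,w')$. Suppose they are bounded by $Cn$ and are $Cn$-Lipschitz in the index for the $\ell_1$ norm. We claim that, for $0<\lambda\le1$,
$$
\mathcal E\Big[\Big|T_\rho\sum_i(I-E_i)x_i\Big|-\frac{\lambda s}{1-\rho}\,T_\rho\sum_ix_i^2\Big]\le\frac{CJ\log n}{\lambda(1-\rho)}.\tag{10}
$$
Here $s=1$ is always allowed, and $s=1-\rho$ is allowed if $\lambda|x_i|\le1$ throughout.

To prove (10), condition on $S^\rho$ and evaluate the $x_i$ there. Each of the variables
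$$
\pm\lambda\sum_i(\eta_i-\rho)x_i-\lambda^2s\sum_ix_i^2
$$
has exponential moment at most one. For $s=1$ this is Hoeffding's lemma, and for $s=1-\rho$ it follows from $e^y\le1+y+y^2$ on $[-1,1]$. The index set has an $n^{-3}$-net with at most $(1+4n^3)^{2J}$ points. So the positive part of the maximum over the net has mean at most $CJ\log n$. Moving an index to the net changes these variables by at most $C$. Now (10) follows from (8) and Jensen's inequality.

*Step 2: Extrapolation.* Markov's inequality for a polynomial $q$ of degree at most $M$ says $\sup_{[0,1]}|q'|\le2M^2\sup_{[0,1]}|q|$. With $\tau=1/(4M^2)$, it implies $|q(1)|\le2\sup_{[0,1-\tau]}|q|$. By the Hahn–Banach and Riesz theorems there is a signed measure $\nu$ on $[0,1-\tau]$, of total variation at most two, with $\int\rho^pd\nu=1$ for $0\le p\le M$. Put
$$
T=\int T_\rho\,d\nu,\qquad\bar T=\int T_\rho\,d|\nu|.
$$
Then $I-T$ commutes with every $E_i$ and annihilates functions of degree at most $M$. Its norm is at most three on both $L^2$ and $L^\infty$.

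*Step 3: The validation error.* Write $n\{CV(w)-R(w)\}=\Delta(w)-\Delta^*(w)$, where
$$
\Delta(w)=\sum_i(I-E_i)\ell(Z_i,a_i(w)),\qquad \Delta^*(w)=\sum_l\int D_l\,\ell\big(z,f_w(z;[n])\big)P(dz).
$$
Truncating the series for $\ell$ at $r_0$ changes $\ell$ by at most $K^2/n$, and so changes $(I-T)\Delta$ by at most $6K^2$. Expand the remaining terms in powers of $w$. For each $i$ and $r$ there are $J^r$ terms. Each is a monomial in $w$, of modulus at most one, times $c_r(Z_i)$, times a product of $r$ leave-one-out predictions.

By Assumption (iii), the random factor is within $Kn^{-1}(2J)^{-r}$ in $L^2$ of a function of total degree at most $M$. Summing over all terms gives
$$
\mathcal E\big[|(I-T)\Delta(w)|\big]\le6K^2+n\sum_{r\ge1}J^r\cdot3Kn^{-1}(2J)^{-r}\le C.\tag{11}
$$

Now take $x_i=\ell(Z_i,a_i(w))-\ell(Z_i,a_i(w'))$, so that $|x_i|\le C|a_i(w-w')|$. Apply (10) with $s=1-\rho$ and $\lambda$ a small multiple of $\epsilon$. Integrate against $|\nu|$, using $1-\rho\ge\tau$. Together with (11), this gives
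$$
\mathcal E\big[|\Delta(w)-\Delta(w')|-\epsilon\bar TQ_{w-w'}\big]\le CJM^2(\log n)/\epsilon.
$$

*Step 4: The effect of refitting.* Let $\beta_j=\sum_{l\le n}D_lh_j(Z_{n+1};[n])$, the last row sum of the influence matrix of $h_j$ on $[n+1]$. Taylor's theorem gives $D_l\ell=(\partial_t\ell)D_lf_w+O((D_lf_w)^2)$, with $\partial_t\ell$ evaluated at $f_w(z;[n])$. Hence
$$
|\Delta^*(w)|\le CE\big[\max_j|\beta_j|+\kappa_{n+1}^2\mid S\big].
$$
Since $E\beta_j^2\le C$ and $|\beta_j|\le\sqrt n\,\kappa_{n+1}$,
$$
\mathcal E\big[|\Delta^*(w)|\big]\le C\sqrt{\min(J,n)}.\tag{12}
$$
Combining this with Step 3,
$$
\mathcal E\Big[n\big|(CV-R)(w)-(CV-R)(w')\big|-\epsilon\bar TQ_{w-w'}\Big]\le C\gamma/\epsilon.\tag{13}
$$
To obtain (5) we must replace $\bar TQ_v$ by a multiple of $n\|f_v\|_P^2$. This takes the next three steps.

*Step 5: A small combination of predictors has a small influence matrix.* Let $d_{il}(v)$ be the influence matrix of $f_v$ on $[n]$, and put $H_v=\sum_{i,l}d_{il}(v)^2$. We show that
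$$
\mathcal E\big[H_v-24M^2\bar TQ_v\big]\le CJ.\tag{14}
$$
For $i\ne l$,
$$
d_{il}=T(I-E_l)a_i+(I-T)(I-E_l)a_i+E_ld_{il}.
$$
By (9) and Cauchy–Schwarz, the squares of the first terms add to at most $8M^2\bar TQ_v$. The other two terms are linear in $v$, whose Euclidean length is at most two. So it suffices to show that, for each single predictor $h_j$, both have $L^2$ norm at most $C/n$. For the second term this is Assumption (iii) with $r=1$.

For the third term, let $F(A)=h_j(Z_n;A)$ for $A\subset[n-1]$, and put $b_l=E_lD_lF$. Then
$$
\sum_lD_lF=\sum_l(I-E_l)F+\sum_lb_l.
$$
The left side is a row sum, so its $L^2$ norm is bounded. The first sum on the right is $\sum_ppF_p$. Its norm is bounded by $p^2=p+2\binom p2$, inequality (4) with $k=1,2$, and Assumptions (i) and (ii). Hence $\|\sum_lb_l\|_2\le C$.

Symmetry of $h_j$ gives $E_lD_lF([n-1]\setminus l')=E_{l'}D_{l'}F([n-1]\setminus l)$ for $l\ne l'$. Therefore
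$$
b_l-b_{l'}=(E_l-E_{l'})D_lD_{l'}F.
$$
By Assumption (ii) and exchangeability, this has norm at most $C/n$. Averaging over $l'$ gives $\|b_l\|_2\le C/n$, which proves (14).

*Step 6: $Q_v$ is comparable to its mean, uniformly in $v$.* We have $Q_v-\bar Q_v=\int_0^1\partial_\rho T_\rho Q_v\,d\rho$. The product formula for $T_\rho$ and $0\le Q_v\le4n$ give $|\partial_\rho T_\rho Q_v|\le4n^2$. So values of $\rho$ outside $[n^{-2},1-n^{-2}]$ contribute at most $8$. Put
$$
x_l=Q_v-\sum_{i\ne l}f_v(Z_i;[n]\setminus\{i,l\})^2=a_l^2+2\sum_ia_id_{il}-\sum_id_{il}^2.
$$
Since $Q_v-x_l$ does not involve $Z_l$,
$$
\partial_\rho T_\rho Q_v=\rho^{-1}T_\rho\sum_l(I-E_l)x_l.
$$

When $\kappa_n\le K_0$, the matrix $d(v)$ has norm at most $2K_0$, and so $\sum_lx_l^2\le C(Q_v+H_v)$. In any case $\sum_lx_l^2\le16n^3$. By Assumption (i) and (14), there is a constant $C_1\ge1$ with
$$
\mathcal E\Big[\sum_lx_l^2-C_1M^2(I+\bar T)Q_v\Big]\le CJ.
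$$
Let $\mu(d\rho)=d\rho/\{\rho(1-\rho)\}$ on $[n^{-2},1-n^{-2}]$. Its mass is at most $4\log n$. Integrating (10) with $s=1$ gives
$$
\mathcal E\big[|Q_v-\bar Q_v|-\mathcal AQ_v\big]\le\frac{CJ\log^2n}\lambda,\qquad\mathcal A=C_1\lambda M^2\int T_\rho(I+\bar T)\,d\mu.
$$

Choose $\lambda=1/(36C_1M^2\log n)$. Then $\mathcal A$ is a positive mixture of the operators $T_\rho$ with total mass at most $1/3$. Put $V_v=|Q_v-\bar Q_v|-\bar Q_v/2$. Since $Q_v\le3\bar Q_v/2+V_v$, we have $\mathcal AQ_v\le\bar Q_v/2+\mathcal AV_v$. Hence $\mathcal E[V]\le C\gamma+\mathcal E[V]/3$. As $\mathcal E[V]$ is finite, $\mathcal E[V]\le C\gamma$. In particular,
$$
\mathcal E[\bar Q_v/2-Q_v]\le C\gamma,\qquad\mathcal E[\bar TQ_v-3\bar Q_v]\le C\gamma.\tag{15}
$$

*Step 7: Conclusion.* The loss $\ell(z,t)=t^2$ also satisfies the hypotheses. Apply (13) to it with $w=v/2$, $w'=0$ and $\epsilon=1/12$. This gives
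$$
\mathcal E\big[Q_v-n\|f_v\|_P^2-\bar TQ_v/12\big]\le C\gamma.
$$
Adding the first bound in (15) and one twelfth of the second gives $\mathcal E[\bar Q_v/4-n\|f_v\|_P^2]\le C\gamma$. Using (15) once more,
$$
\mathcal E\big[\bar TQ_v-12n\|f_v\|_P^2\big]\le C\gamma.
$$
Substituting this in (13), with $\epsilon/12$ in place of $\epsilon$, proves (5).

For (6), express $T_\rho\Delta(w)$ by (8) and condition on $S^\rho$. Symmetrize the independent summands $(1-\eta_i)\ell(Z_i,a_i(w))$ and remove $\ell$ by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). The supremum over $w$ becomes the largest of $J$ absolute Rademacher sums, each with $\sum_i(1-\eta_i)$ bounded terms. Thus
$$
\mathcal E\big[|T_\rho\Delta(w)|\big]\le C\sqrt{n\log(2J)/(1-\rho)}.
$$
Integrating against $|\nu|$ and using (11) and (12) proves (6).

Finally, let $w^*$ minimize $R$ on $\mathcal W$. Convexity of $\mathcal W$ and $\partial_t^2\ell\ge1/K$ give $\mathrm{Reg}\ge\|f_{\hat w-w^*}\|_P^2/(2K)$. Also $\mathrm{Reg}\le(CV-R)(w^*)-(CV-R)(\hat w)$. So (5) with $\epsilon=1/(4K)$ gives the first bound in (7), and (6) gives the second. ∎

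## 3. Optimality of the stacking weights

Let model $M_j$ have parameter $\theta\in\Theta_j$, prior $\pi_j$ and log-likelihood $L_j(\theta,z)$. Its Bayes predictor is
$$
h_j(z;A)=\int\varphi_j(\theta,z)\,\Pi_{j,A}(d\theta),\qquad\Pi_{j,A}(d\theta)\propto\exp\Big\{\sum_{i\in A}L_j(\theta,Z_i)\Big\}\pi_j(d\theta).
$$
Under squared error, $\varphi_j$ is the rescaled regression function. Under the log score, $\varphi_j=1-p_j(y\mid x,\theta)/b_1$. The models and priors may depend on $n$.

**Theorem 3.1.** *Let the loss and the weights be in standard form. Assume that, for each $j$,*

*(i) $\pi_j$ has a log-concave density on a compact convex set $\Theta_j\subset\mathbb R^{d_j}$, where $d_j\ge0$ is arbitrary,*

*(ii) $|\varphi_j|\le1-1/K$ and $|L_j(\theta,z)-L_j(\theta',z)|\le K$ for all $\theta,\theta',z$, and*

*(iii) $L_j$ and $\varphi_j$ are twice continuously differentiable in $\theta$, and for all $\theta$, $z$ and directions $u$,*
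$$
(\partial_uL_j)^2+(\partial_u\varphi_j)^2\le-K\,\partial_u^2L_j.
$$

*Then, for every $P$,*
$$
E\,\mathrm{Reg}\le C\log^a(nJ)\,\min\{J/n,\;n^{-1/2}\},\tag{16}
$$
*where $C$ depends only on $K$, $a=7$ for squared error, and $a=11$ in general. Moreover, (5) holds with right side $CJ\log^a(nJ)/(\epsilon n)$.*

*Proof.* We verify the assumptions of Theorem 2.1. Fix a model and drop the subscript $j$. Write $\langle\cdot\rangle_A$ for expectation under $\Pi_A$, and put $L_i=L(\theta,Z_i)$ and $\varphi_i=\varphi(\theta,Z_i)$. All bounds below hold for every data set.

*Step 1: A Poincaré inequality.* For every $A$ and every continuously differentiable function $G$ of $(L_i,\varphi_i)_{i\in A}$,
$$
\mathrm{Var}_{\Pi_A}G\le K\langle|\nabla G|^2\rangle_A,\tag{17}
$$
where the gradient is taken in these $2|A|$ coordinates. This follows from the Brascamp–Lieb inequality; see the Appendix.

*Step 2: Deletion differences of every order.* For $B\subset A$, define
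$$
W_B^A=\frac{d\Pi_{A\setminus B}}{d\Pi_A}=\frac{\exp(-\sum_{i\in B}L_i)}{\langle\exp(-\sum_{i\in B}L_i)\rangle_A},\qquad\Psi_B^A=\sum_{B'\subset B}(-1)^{|B'|}W_{B'}^A.
$$
Then $D_Bh(z;A)=\langle\varphi(\cdot,z)\Psi_B^A\rangle_A$. Also $\langle\Psi_B^A\rangle_A=0$ unless $B$ is empty. By Assumption (ii), $e^{-K}\le W_i^A\le e^K$.

Regard $\Psi_B^A$ as a function of $(L_i)_{i\in B}$, holding the normalizing constants fixed. For $i\in B'$ we have $W_{B'}^A=W_i^AW_{B'\setminus i}^{A\setminus i}$. Therefore
$$
\frac{\partial\Psi_B^A}{\partial L_i}=W_i^A\,\Psi_{B\setminus i}^{A\setminus i},\qquad i\in B.\tag{18}
$$
So differentiation lowers the order by one and removes one case from the posterior, and the factor $W_i^A$ is exactly the corresponding change of measure.

Put $K_1=Ke^K$. We claim that, for all $A$ and all real coefficients $t_B$,
$$
\Big\langle\Big(\sum_{|B|=k}t_B\Psi_B^A\Big)^2\Big\rangle_A\le K_1^k\,k!\sum_Bt_B^2.
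$$
This is clear for $k=0$. For $k\ge1$ the sum has mean zero. By (17), (18) and $W_i^A\le e^K$, the left side is at most
$$
Ke^K\sum_{i\in A}\Big\langle\Big(\sum_{B\ni i}t_B\Psi_{B\setminus i}^{A\setminus i}\Big)^2\Big\rangle_{A\setminus i}.
$$
The claim follows by induction, because each $B$ is counted $k$ times. By Cauchy–Schwarz and duality,
$$
\sum_{B\subset A,\,|B|=k}\{D_Bh(z;A)\}^2\le K_1^k\,k!\qquad\text{for all }z,\,A,\,k.\tag{19}
$$
The case $k=2$ is Assumption (ii) of Theorem 2.1.

*Step 3: Products of Bayes predictors have low degree.* For a set function $F$, let
$$
\|F\|_{(k)}^2=\frac1{k!}\max_{A\subset[n-1]}\sum_{B\subset A,\,|B|=k}\{D_BF(A)\}^2.
$$
The Leibniz rule for deletion is
$$
D_B(FG)(A)=\sum_{B'\subset B}D_{B'}F(A)\;D_{B\setminus B'}G(A\setminus B').
$$
By Cauchy–Schwarz, the terms with $|B'|=l$ contribute a vector, indexed by $B$, of squared length at most $\binom kl\,l!\,(k-l)!\,\|F\|_{(l)}^2\|G\|_{(k-l)}^2$. Hence
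$$
\|FG\|_{(k)}\le\sum_{l=0}^k\|F\|_{(l)}\|G\|_{(k-l)}.\tag{20}
$$

Let $g$ be a product of $r$ Bayes predictors at a fixed $z$. From (19) and (20),
$$
\|g\|_{(k)}\le\binom{k+r-1}kK_1^{k/2}\le2^{k+r}K_1^{k/2}.
$$
For $p\ge M\ge k$ we have $\binom pk\ge(M/k)^k$. So (4) bounds the squared $L^2$ norm of the part of $g$ of degree at least $M$ by $4^r(4K_1k^2/M)^k$. Take
$$
k=\lceil\log n+r_0\log(4J)\rceil,\qquad M=\lceil4e^2K_1k^2\rceil.
$$
The norm is then at most $2^re^{-k}\le n^{-1}(2J)^{-r}$ for $r\le r_0$. This is Assumption (iii) of Theorem 2.1.

*Step 4: The influence matrix is bounded.* Fix $A$ and omit it from the notation. Put $g_i=(\varphi_i-\langle\varphi_iW_i\rangle)W_i$, which has mean zero. Let $\Gamma_{il}=\mathrm{Cov}(g_i,W_l)$ and $\Lambda_{il}=\mathrm{Cov}(W_i,W_l)$ under the posterior. For $i\ne l$ we have $W_{\{i,l\}}=W_iW_l/\langle W_iW_l\rangle$, so
$$
d_{il}=-\frac{\Gamma_{il}}{1+\Lambda_{il}}=-\Gamma_{il}+\frac{\Gamma_{il}\Lambda_{il}}{\langle W_iW_l\rangle}.\tag{21}
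$$
Both $g_i$ and $W_i$ are functions of $(L_i,\varphi_i)$ with bounded gradients. By (17), $\sum_it_ig_i$ and $\sum_it_iW_i$ have variances at most $C\sum_it_i^2$. Hence $\Gamma$ and $\Lambda$ have operator norms at most $C$, and so does the off-diagonal part of $\Gamma$.

Since $\langle W_iW_l\rangle\ge e^{-K}$, Cauchy–Schwarz shows that the last term of (21) has absolute row and column sums at most $C$. Schur's test bounds its operator norm. Thus Assumption (i) of Theorem 2.1 holds surely.

Finally, $M\le C\log^2(nJ)$ for squared error and $M\le C\log^4(nJ)$ in general. Substituting in (5) and (7) completes the proof. ∎

We now return to posterior risk. By an *exchangeable belief* we mean any prior on the unknown $P$. It need not be related to the listed models, so this is an $\mathcal M$-complete problem. The posterior risk of $w$ is $R_B(w)=E[R(w)\mid S]$, and the Bayes action minimizes $R_B$ over $\mathcal W$.

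**Corollary 3.1.** *Under the assumptions of Theorem 3.1 and any exchangeable belief,*
$$
E\Big[R_B(\hat w)-\min_{w\in\mathcal W}R_B(w)\Big]\le C\log^a(nJ)\,\min\{J/n,\;n^{-1/2}\}.
$$

*Proof.* We have $\min_wR_B(w)\ge E[\min_wR(w)\mid S]$, and $\hat w$ is a function of $S$. Now average (16) over $P$. ∎

So one rule, which never uses the belief, is nearly Bayes under all beliefs at once. The next result, a version of the lower bound of Tsybakov (2003), shows that no rule can do better by more than a logarithmic factor.

**Theorem 3.2.** *Let $\mathcal W$ be the simplex and let the loss be squared error or the log score. For all $n$ and $J$ there are models satisfying the assumptions of Theorem 3.1, with an absolute $K$, such that every data-based choice of weights has expected regret at least $c\min\{J/n,n^{-1/2}\}$ for some $P$. Here $c>0$ is absolute.*

*Proof.* See the Appendix. ∎

A belief may be a point mass at $P$, so the same lower bound applies to Corollary 3.1.

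## 4. Can plug-in predictors replace Bayes predictors?

Step 2 of the last proof depends on integrating over the posterior. Here we show that the conclusion can fail if we plug in the posterior mode instead. The oscillating construction is adapted from the one Bellec and Zhang (2021) use for Stein's unbiased risk estimate.

**Theorem 4.1.** *Let the loss be squared error and let $\mathcal W$ be the simplex. For each large $n$ there are a distribution $P$ and two models satisfying the assumptions of Theorem 3.1, with an absolute $K$, such that stacking their posterior-mode plug-in predictors gives*
$$
\mathrm{Reg}\ge c\,n^{-2/3}/\log^2n
$$
*with probability tending to one. Here $c>0$ is absolute.*

*Proof.* Put $G=\lceil n^{2/3}\rceil$, $m=n/G$ and $\delta=1/(30m\log n)$. Let $X$ be uniform on $[G]$ and let $Y$ be an independent fair sign. Both models have $\theta\in[-1,1]^G$, log-likelihood $-(y-\theta_x)^2/2$ and regression function $\theta_x$.

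Write $s(t)=\sin(\pi t/2)$ and $\xi_t^\pm=\delta\{t\pm s(t)/2\}$ for integers $t$. The increments $\xi_{t+1}^\pm-\xi_t^\pm$ lie in $[\delta/2,3\delta/2]$. Let $U_\pm$ be continuous with slope $t+1/2-m\xi_t^\pm$ on $[\xi_t^\pm,\xi_{t+1}^\pm]$. These slopes increase with $t$, so $U_\pm$ is convex. The two priors are proportional to $\exp\{-\sum_xU_\pm(\theta_x)\}$. The assumptions of Theorem 3.1 hold.

*Step 1: The modes.* Suppose a level of $X$ has $N\ge1$ cases whose responses sum to $t$. The mode for that level minimizes $N\theta^2/2-t\theta+U_\pm(\theta)$ over $[-1,1]$. Comparing $t-N\xi_t^\pm$ with the two slopes at $\xi_t^\pm$ shows that the mode is $\xi_t^\pm$ whenever
$$
|N-m|\,|\xi_t^\pm|+3m\delta/2\le1/2\quad\text{and}\quad|\xi_t^\pm|<1.
$$
For large $n$ this holds if $|N-m|$ and $|t|$ are at most $3\sqrt{m\log n}$.

Let $N_x$ and $t_x$ be the count and sum at level $x$. By Bernstein's inequality, with probability tending to one these bounds hold at every level, both for the full data and after deleting any one case. The stacked prediction is then $\delta\{t+r\,s(t)/2\}$, where $r\in[-1,1]$ is the difference of the two weights.

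*Step 2: Cross-validation chooses an endpoint.* Put $t_{(i)}=t_{X_i}-Y_i$. Since $Y_i\,s(t_{(i)})=-\cos(\pi t_{X_i}/2)$,
$$
\frac n\delta\,CV'(r)=\sum_xN_x\cos(\pi t_x/2)+\delta\sum_it_{(i)}s(t_{(i)})+\frac{\delta r}2\sum_is(t_{(i)})^2.\tag{22}
$$
We have $E\{\sum_x(-1)^{N_x}\}^2=G+G(G-1)(1-4/G)^n=O(G)$. So with probability tending to one at least $G/3$ counts are even, at least $G/3$ are odd, and all lie in $[m/2,2m]$. Condition on covariates for which this holds.

The variables $\cos(\pi t_x/2)$ are independent fair signs at even counts and zero at odd counts. By the Berry–Esseen theorem, the first sum in (22) exceeds $m\sqrt{G/\log n}\asymp n^{2/3}/\sqrt{\log n}$ in modulus with probability tending to one.

If $t$ is a sum of at least two fair signs, then $E[t\,s(t)]=0$, because $E\,e^{\mathrm i\pi Y/2}=0$. So the second sum in (22) adds $G$ independent centered blocks, each of variance at most $8m^3$. The second term is therefore $O_P(\delta m^{3/2}\sqrt G)=O_P(\sqrt n)$. The third term is at most $\delta n/2=O(n^{2/3}/\log n)$. Hence, with probability tending to one, $CV'$ has one sign on $[-1,1]$ and stacking chooses $\hat r=\pm1$.

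*Step 3: The endpoints are poor.* Since $Y$ is pure noise,
$$
R(r)-R(0)=\frac{\delta^2}G\Big\{r\sum_xt_xs(t_x)+\frac{r^2}4\sum_xs(t_x)^2\Big\}.
$$
The first sum is centered with variance at most $n$, so it is $o_P(G)$. The second is the number of odd counts. Hence $\mathrm{Reg}\ge\delta^2\{1/12-o_P(1)\}$, and $\delta^2\asymp n^{-2/3}/\log^2n$. ∎

**Remark 4.1.** By Theorem 3.1, stacking the Bayes predictors from these same two models has expected regret $O(n^{-1}\log^7n)$. In each case regret is measured against the best combination of the predictors being stacked.

## 5. Examples

### 5.1 Bounded models

Suppose $L$ and $\varphi$ depend on $\theta$ only through a linear predictor $\theta'x$ that lies in a fixed bounded interval for all $x$ and all $\theta\in\Theta$. Assumption (iii) of Theorem 3.1 holds if, as functions of that predictor, both have bounded first derivatives and $L''$ is bounded above by a negative constant.

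This covers logistic and probit likelihoods, and normal likelihoods with fixed variance and bounded responses, under either loss. The features are arbitrary. The prior may be a truncated normal or Laplace law, or uniform on a convex set defined by shape constraints. For instance, a model may give a bounded effect to each of $n$ levels of a factor, so that its posterior need not concentrate.

The theorem also covers mixtures $\sum_k\theta_kq_k(z)$ under the log score, with any number of known densities $q_k\in[b_0,b_1]$ and a Dirichlet prior whose parameters are all at least one. In this case $-\partial_u^2L=(\partial_uL)^2$ and $|\partial_u\varphi|\le|\partial_uL|$.

### 5.2 Logistic regression with many covariates

Normal priors on dense high-dimensional designs do not give a bounded linear predictor. The argument extends to this case with a factor $n^{o(1)}$ in place of the logarithms.

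**Theorem 5.1.** *Let $Y\in\{-1,1\}$ and $J\le n$. Let $M_j$ have features $x_j(X)\in\mathbb R^{d_j}$ and likelihood $\{1+\exp(-y\theta'x_j)\}^{-1}$. Assume*

*(i) the prior of $M_j$ is proportional to $\exp\{-|\theta|^2/2-U_j(\theta)\}$, with $U_j$ convex, and*

*(ii) with probability at least $1-\exp(-\log^2n)$, all $J$ design matrices formed from $n+1$ cases have operator norm at most $K$.*

*Stack the posterior means of $\tanh(\theta'x_j/2)$ under squared error, over a compact convex set of weights with $|w|_1\le K$. Then, whatever the law of $Y$ given $X$,*
$$
E\,\mathrm{Reg}\le\frac{CJ}n\exp\big(C\sqrt{\log n}\big),
$$
*where $C$ depends only on $K$.*

Assumption (ii) holds for large $n$ if, for example, each $x_j$ has independent $N(0,1/d_j)$ entries and $n/d_j$ is bounded.

*Proof.* We may assume $n$ is large. Work first on the event in Assumption (ii), using the notation of Section 3.

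Every posterior is 1-strongly log-concave, and so is a 1-Lipschitz image of the standard normal law (Caffarelli, 2000). It therefore inherits two Gaussian inequalities (Pisier, 1986). For $2\le q\le4$, we have $\|g-\langle g\rangle\|_q\le C\|\,|\nabla_\theta g|\,\|_q$. For $b$-Lipschitz $g$, we have $\langle e^{g-\langle g\rangle}\rangle\le e^{b^2/2}$.

If $g$ is a function of the linear predictors at the observed cases, then $|\nabla_\theta g|$ is at most $K$ times the length of its gradient in those predictors. In particular, each $L_i$ is $K$-Lipschitz in $\theta$. With Jensen's inequality this gives
$$
\langle(W_i^A)^s\rangle_A\le e^{s^2K^2/2}\quad(s\ge0),\qquad\langle W_i^AW_l^A\rangle_A\ge e^{-K^2}.\tag{23}
$$
The derivatives of $g_i$ and $W_i$ in the $i$-th linear predictor are at most $CW_i$ in modulus. So Step 4 of the proof of Theorem 3.1 applies, and gives Assumption (i) of Theorem 2.1.

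In place of Step 2, fix $k\ge1$ and put $1/q_l=1/4+l/(4k)$ for $0\le l\le k$. Let $\alpha_l$ be the largest $L^{q_l}(\Pi_A)$ norm of $\sum_{|B|=l}t_B\Psi_B^A$ over $A\subset[n-1]$ and unit vectors $t$. Hölder's inequality and (23) give, for any $g$,
$$
\|W_i^Ag\|_{L^{q_l}(\Pi_A)}\le\big\|(W_i^A)^{1-1/q_{l-1}}\big\|_{L^{4k}(\Pi_A)}\,\|g\|_{L^{q_{l-1}}(\Pi_{A\setminus i})}\le e^{2kK^2}\|g\|_{L^{q_{l-1}}(\Pi_{A\setminus i})}.
$$
Combining the $L^q$ Poincaré inequality, (18) and Minkowski's inequality yields $\alpha_l\le Ce^{2kK^2}\sqrt l\,\alpha_{l-1}$. Since $\alpha_0=1$ and $q_k=2$, inequality (19) holds with right side $e^{Ck^2}$. By (20), the same is true for a product of two predictors.

Off the event in Assumption (ii), these sums of squares are at most $(4n)^k$. For $k=2$ and $k=\lceil\sqrt{\log n}\,\rceil$, that event's complement therefore adds at most $C$ to their expectations. The choice $k=2$ gives Assumption (ii) of Theorem 2.1.

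For $k=\lceil\sqrt{\log n}\,\rceil$, inequality (4) bounds the squared norm of the part of degree at least $M$ by $e^{Ck^2}(k/M)^k$. This is at most $(4n^3)^{-2}$ when $M=\lceil e^{C'k}\rceil$ with $C'$ large enough. Since $J\le n$ and $r_0=2$, Assumption (iii) of Theorem 2.1 holds. The result follows from (7). ∎

## 6. Discussion

Stacking uses the same observations to fit the predictors and to weight them. For the models of Theorem 3.1, this reuse costs at most a logarithmic factor over the minimax rate for fixed predictors. The conclusion does not require any model to be correct, low-dimensional or consistently estimated. What it uses is that integrating over a log-concave posterior limits how strongly groups of observations can interact. Theorem 4.1 shows that maximizing the same posterior need not give the same rate.

The results have limits. The bounds are in expectation, and the constants grow exponentially in $K$. We have not optimized the powers of the logarithm and do not know whether some power is necessary. The responses are bounded under squared error, and the $\ell_1$ bound on the weights excludes wholly unconstrained stacking. Priors that are not log-concave, such as spike-and-slab priors, are not covered.

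Finally, we assume the data are i.i.d., or exchangeable under the analyst's belief. This includes $\mathcal M$-open problems in the sense that the distribution exists but cannot be specified. It does not include the stronger sense of Le and Clarke (2016), in which no distribution exists at all.

## Appendix

### Proof of (17)

We use the inequality of Brascamp and Lieb (1976) on open convex sets; see Bobkov and Ledoux (2000). If a probability density on such a set is $e^{-\Phi}$, with $\Phi$ twice continuously differentiable and $\mathsf H=\nabla^2\Phi$ positive definite, then $\mathrm{Var}\,g\le E[\nabla g'\,\mathsf H^{-1}\nabla g]$.

We may take the prior density to be $e^{-U}$, with $U$ finite and convex on the interior of $\Theta$. On the open convex set of points farther than $\epsilon$ from the boundary, replace $U$ by its convolution with a symmetric mollifier of radius $\epsilon$, plus $\epsilon|\theta|^2$. The resulting posterior has $\mathsf H\succ0$ and $\mathsf H\succeq-\sum_{i\in A}\nabla^2L_i$.

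Let $g(\theta)=G((L_i,\varphi_i)_{i\in A})$. By Cauchy–Schwarz and Assumption (iii), for every direction $u$,
$$
(\partial_ug)^2\le|\nabla G|^2\sum_{i\in A}\{(\partial_uL_i)^2+(\partial_u\varphi_i)^2\}\le K|\nabla G|^2\,u'\mathsf Hu.
$$
Hence $\nabla g'\,\mathsf H^{-1}\nabla g\le K|\nabla G|^2$, and (17) holds for the modified posterior. The modified $U$ is at least $U$ and converges to it pointwise in the interior. Dominated convergence as $\epsilon\to0$ gives (17).

### Proof of Theorem 3.2

Let $q=\min(\lfloor J/2\rfloor,\lfloor\sqrt n\rfloor)$, let $X$ be uniform on $\{-1,1\}^q$, and let $Y\in\{-1,1\}$. Use the $2q$ parameter-free models with conditional means $\pm x_k/2$, repeating some to reach $J$.

For $\sigma\in\{-1,1\}^q$, let $P_\sigma$ have conditional mean $\alpha\,\sigma'x$, where $\alpha=1/(4\sqrt n)$. This mean is at most $1/4$ in modulus and is attained by convex weights. Weights giving conditional mean $u'x$ have regret $|u-\alpha\sigma|^2$ under squared error. By Pinsker's inequality, they have at least half this regret under the log score.

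If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between $P_\sigma^n$ and $P_{\sigma'}^n$ is at most $4n\alpha^2/(15/16)=4/15$. Their total variation distance is therefore below $1/2$. For uniformly distributed $\sigma$, any rule gets the sign of each $\sigma_k$ wrong with probability at least $1/4$. Its average regret is at least $q\alpha^2/8=q/(128n)$, and $q\ge\min(J,\sqrt n)/3$.

## References

Ando, T., Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. *J. Amer. Statist. Assoc.* 109, 254–265.

Bayle, A., Janson, L., Mackey, L. (2025). The relative instability of model comparison with cross-validation. arXiv:2508.04409.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46, 30–59.

Bellec, P. C., Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 1864–1903.

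Bernardo, J. M., Smith, A. F. M. (1994). *Bayesian Theory*. Wiley.

Bobkov, S. G., Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 1028–1052.

Bousquet, O., Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2, 499–526.

Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Breiman, L. (1996). Stacked regressions. *Mach. Learn.* 24, 49–64.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 547–563.

Clyde, M., Iversen, E. S. (2013). Bayesian model averaging in the M-open framework. In *Bayesian Theory and Applications*. Oxford University Press.

Efron, B., Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

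Eskenazis, A., Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178, 235–287.

Götze, F., Sambale, H. (2019). Higher order concentration in presence of Poincaré-type inequalities. In *High Dimensional Probability VIII*. Birkhäuser.

Hansen, B. E., Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* 167, 38–46.

Hsieh, Y.-P., Cevher, V. (2018). Dimension-free information concentration via exp-concavity. arXiv:1802.09301.

Ivanisvili, P., van Handel, R., Volberg, A. (2020). Rademacher type and Enflo type coincide. *Ann. of Math.* 192, 665–678.

Le, T., Clarke, B. (2016). A Bayes interpretation of stacking for $\mathcal M$-complete and $\mathcal M$-open settings. arXiv:1602.05162.

Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* 19, 2153–2166.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

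Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

O'Connell, N. S., Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

van der Laan, M. J., Polley, E. C., Hubbard, A. E. (2007). Super learner. *Stat. Appl. Genet. Mol. Biol.* 6, Article 25.

Wolpert, D. H. (1992). Stacked generalization. *Neural Networks* 5, 241–259.

Yao, Y., Vehtari, A., Simpson, D., Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. *Bayesian Anal.* 13, 917–1007.

Zou, H., Auddy, A., Rahnama Rad, K., Maleki, A. (2024). Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543.
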